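# How many non-smooth neurons does uniform expressivity need? A Markov theorem for GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with clipped ReLU (CReLU) activation express every GC2 query uniformly, whereas Khalife and Tonelli-Cueto showed that sigmoid GNNs do not. We ask how many CReLU neurons must be added to a sigmoid GNN to close this gap, when smooth neurons and iterations are free. For a query with $h$ levels of quantifiers and $n$ quantifiers per level, the standard construction needs about $hn$. We prove that if the counting thresholds are at most $2$, the worst-case answer is $(1+o(1))(h-1)\log_3 n$. This is an analogue of Markov's theorem on negations in Boolean circuits. For arbitrary thresholds and $h\ge3$, the answer jumps to $\Theta(hn)$, already for queries without negation. Smoothness alone does not cause the jump: with softplus in place of the sigmoid, the logarithmic upper bound holds for all of GC2.

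## 1 Introduction

A GNN expresses a query *uniformly* if one choice of weights decides it on graphs of every size. The usual benchmark for this notion is GC2, also called graded modal logic. Barceló et al. (2020) proved that sum-aggregation GNNs with CReLU activation express all of it. Their proof uses the flat pieces of CReLU to produce exact truth values, and Grohe (2021) raised the question of smooth activations.

Khalife and Tonelli-Cueto (2024) gave a negative answer for bounded superpolynomial Pfaffian activations, such as the sigmoid and $\tanh$. These cannot uniformly express that all neighbors have degree at least two. Their remedy is to give up uniformity and let the network grow slowly with the maximum degree. Other work compares bounded with unbounded activations (Benedikt et al., 2024; Barceló et al., 2025, 2026), or combines ReLU with the sigmoid in the presence of node identifiers (Soeteman et al., 2026). See Kuusisto and Lutz (2026) for a survey.

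In these results an activation is either available or forbidden. We consider a second remedy, which keeps uniformity and gives up smoothness at a few neurons. *How many are needed?* The construction of Barceló et al. can be arranged to use one per quantifier. The theorem of Khalife and Tonelli-Cueto says that zero is not always enough. To our knowledge nothing else was known, not even whether one always suffices.

**Main contributions.** We determine the worst-case number asymptotically for small counting thresholds, and up to a constant factor for arbitrary ones. The guiding idea is that smooth neurons act as monotone gates, while CReLUs supply negation. Markov (1958) proved that $\lceil\log_2(n+1)\rceil$ NOT gates are necessary and sufficient to negate $n$ bits. For GNNs the base becomes $3$, the number of pieces of CReLU, and the cost must be paid again at every quantifier level but the last. We also find a second, exponentially larger cost that has nothing to do with negation: under a quantifier, the sigmoid can count to two but not to three.

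Section 2 fixes the model and Section 3 states the results. Sections 4 and 5 explain the upper and lower bounds, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Graphs are finite, simple and undirected, and each vertex has one of $\ell$ colors. We put $\operatorname{CReLU}(x)=\min\{\max\{0,x\},1\}$ and write $\operatorname{sp}(x)=\ln(1+e^x)$ for softplus.

**Definition 2.1 (GC2).** GC2 queries are built from the true formula and the color tests $\mathsf{Col}_c$ using $\neg,\wedge,\vee$ and $\Diamond^{\ge N}\phi$. The last formula says that at least $N$ neighbors satisfy $\phi$. We call it *quantified*, with *threshold* $N\geq 1$, and write $\Diamond$ for $\Diamond^{\ge1}$.

The *rank* of a query is its nesting depth of quantifiers. Let $n_j$ be its number of distinct quantified subformulas of rank $j$. Its *width* is $\max_j n_j$. A query of rank $h$ is *2-bounded* if its quantified subformulas of ranks $2,\dots,h-1$ have thresholds at most $2$.

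**Definition 2.2 (Saturating activation).** An analytic function on $\mathbb R^m$ is *Pfaffian* if it belongs to a chain $f_1,\dots,f_q$ of analytic functions in which every $\partial f_i/\partial x_j$ is a polynomial in $x,f_1,\dots,f_i$. A Pfaffian $\sigma:\mathbb R\to\mathbb R$ is *saturating* if it has finite limits $\sigma(\pm\infty)$, and $\sigma(x)-\sigma(\pm\infty)=O(|x|^{-p})$ as $x\to\pm\infty$ for every $p$.

This is the class of Khalife and Tonelli-Cueto, with their decay condition imposed at both ends. It contains the sigmoid and $\tanh$.

**Definition 2.3 (Hybrid GNN).** A *hybrid GNN* over a set $\mathcal A$ of activations is a sequence of $L$ neurons. Neuron $s$ has an activation $\sigma_s\in\mathcal A\cup\{\operatorname{CReLU}\}$, an affine form $\alpha_s$ and a linear form $\beta_s$. The embedding $\xi^0(v)$ is the indicator vector of the color of $v$. Step $s$ obtains $\xi^s(v)$ from $\xi^{s-1}(v)$ by appending the coordinate
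$$
\sigma_s\Big(\alpha_s(\xi^{s-1}(v))+\sum_{w\in\mathcal N(v)}\beta_s(\xi^{s-1}(w))\Big).
$$
A *feature* is an affine function of the embedding, and the *output* is a designated feature. The network *expresses $Q$ uniformly* if, for some $\epsilon<1/2$ and on all graphs, the output is at least $1-\epsilon$ where $Q$ holds and at most $\epsilon$ elsewhere.

We write $\kappa_\sigma(Q)$ for the least number of CReLU neurons in a hybrid GNN over $\{\sigma\}$ that expresses $Q$ uniformly.

*Remark 2.4.* The color coordinates sum to $1$, so every feature can be used as a $\beta_s$. Consequently the model contains every sum-aggregation GNN whose combination functions have at least one hidden layer: list the hidden neurons of all iterations in order. It also allows skip connections. Since the sigmoid is $(1+\tanh(x/2))/2$, everything proved for $\tanh$ holds for the sigmoid.

## 3 Statement of the contributions

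### 3.1 The cost of negation

**Theorem 3.1.** *Let $Q$ have rank $h$. Suppose that $\sigma=\operatorname{sp}$, or that $\sigma=\tanh$ and $Q$ is 2-bounded. Then*
$$
\kappa_\sigma(Q)\le\sum_{j=1}^{h-1}\lceil\log_3(n_j+1)\rceil ,
$$
*and $\kappa_\sigma(Q)=0$ if $Q$ is negation-free. Without the assumption of 2-boundedness, $\kappa_{\tanh}(Q)\le n_1+\dots+n_{h-1}$.*

The logarithmic bound is asymptotically optimal, even if every smooth neuron may have its own saturating activation.

**Theorem 3.2.** *For all $h\ge2$ and all large $n$, there is a query of rank $h$ and width at most $n$, with all thresholds equal to $1$, such that every hybrid GNN over saturating activations that expresses it uniformly has at least*
$$
(h-1)\big(\log_3 n-O(\log\log n)\big)
$$
*CReLU neurons. The implied constant is absolute. If $n=1$ or $h=2$, the same holds with the exact bound $(h-1)\lceil\log_3(n+1)\rceil$.*

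In particular, each additional CReLU neuron makes new GC2 queries expressible.

### 3.2 The cost of counting

**Theorem 3.3.** *For all $J,n\ge1$ there is a negation-free query $Q$ of rank $3J$ and width $n$ with*
$$
\kappa_{\tanh}(Q)\ge J\lceil n/\log 9\rceil .
$$

By Theorem 3.1, a softplus GNN expresses these queries with no CReLU at all. For $J=n=1$ the query is, for four distinct colors,
$$
\mathsf{Col}_1\wedge\Diamond^{\ge3}\big(\mathsf{Col}_2\wedge\Diamond^{\ge3}(\mathsf{Col}_3\wedge\Diamond^{\ge2}\mathsf{Col}_4)\big).
$$
No pure $\tanh$ GNN expresses it uniformly, but one does once the middle threshold is lowered to $2$.

**Corollary 3.4.** *Let $h\ge3$. Over queries of rank at most $h$ and width at most $n$, the maximum of $\kappa_{\tanh}$ is $\Theta(hn)$. Over the 2-bounded ones it is $(1+o(1))(h-1)\log_3n$ as $n\to\infty$.*

## 4 Smooth neurons as monotone gates

A value that is summed over arbitrarily many neighbors should be exactly zero when it stands for "false". Its value for "true" matters much less. One-sided encodings of this kind also occur for mean and max aggregation (Schönherr and Lutz, 2025; Soeteman et al., 2026).

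**Definition 4.1 (Signal).** A feature is a *signal* for $\phi$ if there are constants $0<c\le C$ such that, on all graphs, it is $0$ where $\phi$ fails and lies in $[c,C]$ where $\phi$ holds.

Let $\sigma\in\{\tanh,\operatorname{sp}\}$. Theorem 3.1 rests on two propositions, proved in Appendix B.

**Proposition 4.2.** *Using only $\sigma$-neurons, one can compute:*

- *(a) signals for quantifier-free formulas and for quantified formulas of rank $1$;*
- *(b) signals for $\phi\vee\psi$, $\phi\wedge\psi$, $\Diamond\phi$ and $\Diamond^{\ge2}\phi$, given signals for $\phi$ and $\psi$;*
- *(c) if $\sigma=\operatorname{sp}$, a signal for any $\Diamond^{\ge N}\phi$, given one for $\phi$.*

**Proposition 4.3.** *Given signals for $\phi_1,\dots,\phi_n$, one can compute signals for all of $\neg\phi_1,\dots,\neg\phi_n$ using $\sigma$-neurons and $\lceil\log_3(n+1)\rceil$ CReLU neurons.*

The second proposition adapts the classical inverter (Markov, 1958; Fischer, 1975; Berkowitz, 1982): once the number of true inputs is known, negation is monotone. Each CReLU makes one ternary digit of that number exact. For multi-valued versions of Markov's theorem, see Kochergin and Mikhailovich (2015).

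## 5 Saturating activations: lower bounds

With $r$ CReLUs, a vertex can follow only $3^r$ branches. This alone gives no lower bound, because edges are undirected. A vertex can delegate tests to its neighbors, or learn from them which test they need. To control such feedback we develop the saturation idea of Khalife and Tonelli-Cueto into an exact limit model. We do not use their theorem.

**Definition 5.1 (Diagram).** A *diagram* is a finite set of colored nodes. Each node $u$ has an ordered list $H(u)$ of distinct *heavy* neighbors, and *light* multiplicities $m(u,w)\in\{0,1,2,\dots\}$. We call $w$ a *neighbor* of $u$ if $w\in H(u)$ or $m(u,w)>0$, and we require this relation to be symmetric. Queries are evaluated with each heavy neighbor counted infinitely often.

Fix a hybrid GNN over saturating activations. The *limit embeddings* $\bar\xi^s(u)$ start from the color vectors. At step $s$, the *message* of $w$ is $\mu_s(w)=\beta_s(\bar\xi^{s-1}(w))$, and the *light input* of $u$ is
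$$
\alpha_s(\bar\xi^{s-1}(u))+\sum_w m(u,w)\mu_s(w).
$$
The new coordinate of $u$ is obtained by applying a function, the *mode* of $u$ at step $s$, to the light input. The mode is determined as follows.

- If some member of $H(u)$ has a nonzero message, the mode is the constant $\sigma_s(\pm\infty)$, with the sign of the first such message.
- Otherwise, if $\sigma_s$ is saturating, the mode is $\sigma_s$.
- Otherwise it is $0$, the identity, or $1$, according as the light input is below, in, or above $[0,1]$.

At most three modes are possible at each step, and all are Pfaffian.

**Lemma 5.2.** *If the network expresses $Q$ uniformly, then two nodes with the same $\bar\xi^L$, in the same or in different diagrams, agree on $Q$.*

Say that $u$ *masks $u'$ up to step $s$* if $\mu_e(u)=0$ implies $\mu_e(u')=0$ for all $e\le s$.

A *candidate* for a diagram consists of a color, a heavy list and light multiplicities on the existing nodes. Its embeddings, modes and messages are defined by the recursion above, without affecting the diagram. To *insert* it, add it as a node. At each of its neighbors, either append it to the end of the heavy list or give it a positive light multiplicity.

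**Lemma 5.3.** *The following hold for nodes and candidates.*

- *(a) If two have the same heavy list, their modes agree at all non-CReLU steps.*
- *(b) Suppose they also have the same color, and their light multiplicities differ only at nodes masked up to step $s$ by members of that list. Then their embeddings and modes agree up to step $s$.*
- *(c) Suppose that every neighbor of a candidate $v$ has a heavy neighbor masking $v$ up to step $s$. Then inserting $v$ changes no embedding or mode, of a node or a candidate, up to step $s$.*

Masking comes from analyticity. A message that vanishes at generic multiplicities vanishes identically. It therefore still vanishes when some multiplicities are set to zero, provided the modes stay the same. For Theorem 3.2 we take a chain of such specializations, of which at least a third survives each CReLU.

For Theorem 3.3 we use a stronger source of masking that is specific to $\tanh$. Two independent generic neighbors already destroy every nonlinear identity in a sum of messages (Lemma A.3). No exact identity is then left to distinguish two neighbors from three.

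## 6 Discussion and open questions

The failure of sigmoid GNNs on GC2 has two separate causes. Negation can be repaired with logarithmically many CReLUs per level, while counting can require a constant fraction of those in the standard construction.

Our results assume exact real arithmetic, and the lower bounds assume saturating activations. We prove no lower bound for softplus, for unclipped ReLU, or for networks with purely affine iterations. The thresholds in Theorem 3.3 grow rapidly with $n$ and $J$. Does the linear bound already hold with thresholds at most $3$? Can the $O(\log\log n)$ term in Theorem 3.2 be removed?

## A Facts about Pfaffian functions and tanh networks

Pfaffian functions are closed under sums, products and composition, and a nonzero Pfaffian function on $\mathbb R$ has finitely many zeros (Khovanskiĭ, 1991).

**Lemma A.1.** *For every finite family of Pfaffian functions on $\mathbb R^m$, there is a point with positive integer coordinates at which only the identically zero members vanish.*

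*Proof.* The product of the nonzero members is Pfaffian, and it is nonzero by analyticity. Suppose it vanished at all positive integer points. Finiteness of zeros, applied to one variable at a time, would make it vanish everywhere. ∎

Let $\mathcal T_0$ be the affine functions on a finite-dimensional real vector space. Let $\mathcal T_{d+1}$ be the span of $\mathcal T_0$ and $\{\tanh g:g\in\mathcal T_d\}$. A *tanh map* is a map whose coordinates lie in some $\mathcal T_d$.

The next lemma is a form of the identifiability of $\tanh$ networks (Sussmann, 1992; Fefferman, 1994; Vlačić and Bölcskei, 2021). We derive the form we need from the following case of Ax (1971, Theorem 3). If analytic functions $u_1,\dots,u_N$ on $\mathbb R^m$ are $\mathbb Q$-linearly independent modulo constants, then
$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})\ge N+\operatorname{rank}(\partial u_i/\partial x_j).
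$$

**Lemma A.2.** *Let $g_1,\dots,g_q:\mathbb R^m\to\mathbb R$ be nonconstant tanh maps, pairwise distinct up to sign. If $\sum_j a_j\tanh g_j$ is affine, then all $a_j=0$.*

*Proof.* Let $\Gamma$ consist of the coordinates $x_i$, the $g_j$, and all arguments of $\tanh$ in fixed expressions for the $g_j$. Modulo constants, $\Gamma$ generates a free abelian group. Choose integer combinations $u_1,\dots,u_N$ of $\Gamma$ that represent a basis, and put $T_i=e^{2u_i}$.

Each $g\in\Gamma$ equals $c+\nu\cdot u$ with $\nu\in\mathbb Z^N$, so
$$
\tanh g=\frac{e^{2c}T^\nu-1}{e^{2c}T^\nu+1}.
$$
Hence $\Gamma$ and the $u_i$ lie in $\mathbb R(x,T)$. The Jacobian of $u$ has rank $m$, because $\Gamma$ contains the coordinates. By Ax's theorem, the $m+N$ functions $x,T$ are algebraically independent.

The assumed identity is therefore a formal identity in $x,T$, and its affine side is constant. Write $g_j=c_j+\nu_j\cdot u$ and substitute $T_i=e^{2\vartheta_iz}$. Then $\sum_j a_j\tanh(c_j+w_jz)$ is constant in $z$, where $w_j=\nu_j\cdot\vartheta$. For generic $\vartheta\in\mathbb R^N$, the $w_j$ are nonzero and the pairs $(c_j,w_j)$ are distinct up to sign. By oddness we may assume $w_j>0$.

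If some $a_j\ne0$, choose such a $j$ with $w_j$ maximal. The complex pole $(\mathrm i\pi/2-c_j)/w_j$ of this term is shared by no other nonzero term, a contradiction. ∎

**Lemma A.3.** *Let $f,f':\mathbb R^p\to W$ be tanh maps that vanish at $0$, each with image spanning $W$. If a tanh map $G:W\to\mathbb R$ satisfies $G(f(a)+f'(b))=0$ for all $a,b$, then $G=0$.*

*Proof.* Write $\tilde G(a,b)=G(f(a)+f'(b))$. Call a function *one-sided* if it depends only on $a$ or only on $b$. It suffices to prove, by induction on $d$, that $G\in\mathcal T_d$ is constant whenever $\tilde G$ is one-sided.

Write $G=c+\lambda+\sum_j\gamma_j\tanh G_j$. Here $\lambda$ is linear, the $G_j\in\mathcal T_{d-1}$ are nonconstant and distinct up to sign, and the sum is empty if $d=0$. By induction, no $\tilde G_j$ is one-sided. The $\tilde G_j$ are also distinct up to sign, since $\tilde G_j=\pm\tilde G_k$ would make $G_j\mp G_k$ constant, and hence zero. Now
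$$
\sum_j\gamma_j\tanh\tilde G_j=\tilde G-c-\lambda(f(a))-\lambda(f'(b)).
$$
The right side is a sum of one-sided tanh maps. It is thus an affine function plus a combination of terms $\tanh g$, with each $g$ a nonconstant one-sided tanh map. After merging terms that agree up to sign, Lemma A.2 gives $\gamma_j=0$ for all $j$. Then $\lambda\circ f$ or $\lambda\circ f'$ is constant, so $\lambda=0$. ∎

## B Proofs for Section 4

Put $g=\tanh$ if $\sigma=\tanh$, and $g(x)=\operatorname{sp}(0)-\operatorname{sp}(-x)$ otherwise. Then $g(0)=0$, and on $[0,\infty)$ the function $g$ is bounded, increasing and strictly concave. Define
$$
a\sqcap b=g(a)+g(b)-g(a+b).
$$
This vanishes if either argument is zero, whatever the sign of the other. On $(0,\infty)^2$ it is positive, bounded and increasing in each argument.

Write $\mathsf Sz$ for the sum of a feature $z$ over the neighbors. A *pre-activation* is an expression $z'+\mathsf Sz$ with $z,z'$ features. Applying $\sigma$ or $g$ to it takes one $\sigma$-neuron and yields a feature.

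**Lemma B.1.** *Given signals for $\phi_1,\dots,\phi_n$, the truth value of any Boolean combination of the $\phi_i$ and of formulas $\Diamond^{\ge N}\phi_i$ can be approximated to any accuracy, uniformly over all graphs, using only $\sigma$-neurons.*

*Proof.* Suppose a pre-activation $x$ is bounded away from $0$. As $K\to\infty$, both $(1+\tanh Kx)/2$ and $\operatorname{sp}(Kx+1)-\operatorname{sp}(Kx)$ converge uniformly to the indicator of $x>0$. For a signal $z$ of $\phi_i$, taking $x=z-c/2$ approximates $\phi_i$. The same rounding applies Boolean gates to approximate truth values.

For large $K$, the signal $z'=g(Kz)/\sup g$ has its nonzero values in $[1-\frac1{4N},1]$. So $\mathsf Sz'-N+\frac12$ is at least $\frac14$ where $\Diamond^{\ge N}\phi_i$ holds, and at most $-\frac12$ elsewhere. Round again. ∎

*Proof of Theorem 3.1.* For $j=1,\dots,h-1$ we construct signals for the quantified subformulas of rank $j$ and for their negations. By De Morgan's laws, the formula under each such quantifier is a monotone combination of formulas whose signals are already available. Proposition 4.2 gives the $n_j$ signals, and Proposition 4.3 negates them at cost $\lceil\log_3(n_j+1)\rceil$. Lemma B.1 then approximates $Q$. If $Q$ is negation-free, Proposition 4.3 is never needed.

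For the last claim, compute exact truth values below rank $h$. Use $1-z$ for negation, $(z\sqcap z')/(1\sqcap1)$ for conjunction, and $\operatorname{CReLU}(\mathsf Sz-N+1)$ for quantifiers. Finish with Lemma B.1. ∎

*Proof of Proposition 4.2.* (a) The truth value $z$ of a quantifier-free $\phi$ is linear in the color vector. Since $k=\mathsf Sz$ is a nonnegative integer,
$$
\big(\cdots\big(g(k)\sqcap(k-1)\big)\sqcap\cdots\big)\sqcap(k-N+1)
$$
is a signal for $\Diamond^{\ge N}\phi$.

(b) Given signals $z,z'$, take respectively
$$
z+z',\qquad z\sqcap z',\qquad g(\mathsf Sz),\qquad g\big(\mathsf Sg(z)-g(\mathsf Sz)\big).
$$
The difference in the last expression is zero if at most one neighbor has $z\ne0$. Otherwise it is at least $c\sqcap c$, by subadditivity of $g$ on $[0,\infty)$.

(c) Let $u=e^z-1$, whose nonzero values lie in a compact interval $I\subset(0,\infty)$. For $0<\rho<1$ and $b=\ln\frac{\rho}{1-\rho}$ we have
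$$
\operatorname{sp}(z+b)-\operatorname{sp}(b)=\ln(1+\rho u).
$$
Put $P(\rho)=\prod_{w\in\mathcal N(v)}(1+\rho u(w))$. Then $\ln P(\rho)$ is a pre-activation for each fixed $\rho\in[0,1)$.

Let $\rho_i=i/(N+1)$ for $0\le i\le N$. Let $P_+$ and $P_-$ be the sums of $\binom NiP(\rho_i)$ over the $i$ with $N-i$ even and odd, respectively. The identity $\ln(e^a+e^{a'})=a+\operatorname{sp}(a'-a)$ makes $\ln(P_+/P_-)$ available as a pre-activation.

The polynomial $P$ has positive coefficients, and its degree is the number $k$ of neighbors satisfying $\phi$. Its $N$-th finite difference $P_+-P_-$ is therefore zero if $k<N$ and positive if $k\ge N$. Moreover,
$$
\frac{P_+}{P_-}\ge\frac{P(\rho_N)}{2^NP(\rho_{N-1})}\ge\frac{\gamma^k}{2^N},\qquad\text{where }\gamma=\min_{u\in I}\frac{1+\rho_Nu}{1+\rho_{N-1}u}>1 .
$$
This bounds the ratio away from $1$ for large $k$. Compactness of $I^k$ does so for the finitely many remaining $k\ge N$. Hence $g(\ln(P_+/P_-))$ is a signal. ∎

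*Proof of Proposition 4.3.* The number $w$ of true $\phi_i$ has $\lceil\log_3(n+1)\rceil$ ternary digits. For each digit, Lemma B.1 gives a feature $x$ within $\frac14$ of $-1$, $\frac12$ or $2$, according as the digit is $0$, $1$ or $2$. With $y=\operatorname{CReLU}(x)$, the features
$$
(1-y)\sqcap(y-x),\qquad y\sqcap(1-y),\qquad y\sqcap(x-y)
$$
are signals for the three values of the digit. Conjunctions give signals for the statements $w=m$. Finally, $\neg\phi_i$ holds if and only if, for some $m$, we have $w=m$ and at least $m$ of the $\phi_l$ with $l\ne i$ hold. This is a monotone combination of formulas with signals. ∎

## C Proofs for Section 5 and proof of Theorem 3.2

### C.1 The limit model

*Proof of Lemma 5.2.* For an integer $t\ge1$, put $M_t(u,w)=m(u,w)+t^{|H(u)|+1-p}$ if $w$ is the $p$-th entry of $H(u)$, and $M_t(u,w)=m(u,w)$ if $w\notin H(u)$. Starting from any node, grow a tree in which each copy of a node $u$ has exactly $M_t(u,w)$ neighbors that are copies of $w$, its parent included. Symmetry of the neighbor relation makes this possible.

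All copies of a node have the same embeddings. For large $t$, they also agree with that node on $Q$. Cutting the tree at a depth exceeding $L$ and the rank of $Q$ gives a finite graph, and changes neither the embedding nor the value of $Q$ at the root.

We show by induction on $s$ that the embedding of a copy of $u$ is $\bar\xi^s(u)$ up to a *negligible* error, meaning $O(t^{-p})$ for every $p$. At step $s$, the argument of $\sigma_s$ differs negligibly from the polynomial
$$
\alpha_s(\bar\xi^{s-1}(u))+\sum_wM_t(u,w)\mu_s(w).
$$
If some heavy message is nonzero, the polynomial is nonconstant, and the first such message is its leading coefficient. The new coordinate is then negligibly far from $\sigma_s(\pm\infty)$. Otherwise the polynomial equals the light input, and we use that $\sigma_s$ is locally Lipschitz.

Thus nodes with equal $\bar\xi^L$ give finite trees with arbitrarily close outputs. They cannot disagree on $Q$. ∎

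*Proof of Lemma 5.3.* Part (a) is the definition of modes. For (b) and (c), use induction on the step $e\le s$, noting that messages at step $e$ depend only on earlier coordinates. If a member of the original heavy list has a nonzero message, the first such member determines the mode. Otherwise all masked messages vanish, so neither the light input nor the mode is affected. ∎

### C.2 A family of hard queries

Fix positive integers $m_1,\dots,m_{h-1}$, and put $m_h=1$ and $r_j=\lceil\log_3(m_j+1)\rceil$. Let $\mathcal C_0=\{\{0\}\}$, let $\mathcal C_1,\dots,\mathcal C_{h-1}$ be finite families of sets of integers, and put $n_j=m_j|\mathcal C_{j-1}|$. Assume for $1\le j<h$:

> **(Sep)** If $w\ge0$ and $A\subseteq\{w+1,\dots,n_j\}$ has between $1$ and $r_j$ elements, then some $C\in\mathcal C_j$ contains $w$ and misses $A$.

Put $m_{h+1}=n_h$. The colors are the pairs $(j,i)$ with *level* $0\le j\le h$ and $i\in[m_{j+1}]$. The $n_j$ *tests* of rank $j$ are
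$$
\Diamond\big(\mathsf{Col}_{(j-1,l)}\wedge[w_{j-1}\in C]\big)\qquad(l\in[m_j],\ C\in\mathcal C_{j-1}).
$$
Here $w_0=0$, and $w_j$ is the number of true tests of rank $j$. So $[w_j\in C]$ is a Boolean combination of those tests. Let $\theta_1,\dots,\theta_{n_h}$ be the tests of rank $h$, and set $Q=\bigvee_i(\mathsf{Col}_{(h,i)}\wedge\theta_i)$.

**Proposition C.1.** *A hybrid GNN over saturating activations that expresses $Q$ uniformly has at least $R=r_1+\dots+r_{h-1}$ CReLU neurons.*

*Proof of Theorem 3.2.* For $n=1$, take all $m_j=1$ and $\mathcal C_j=\{\{0\}\}$. For $h=2$, take $m_1=n$ and $\mathcal C_1=\{\{0\},\dots,\{n-1\}\}$.

In general, let $r=\lceil\log_3(n+1)\rceil$ and $M=\lfloor r\log n\rfloor+1$. For $1\le j<h$, let $\mathcal C_j$ consist of all residue classes modulo the first $M$ primes. There are $c=(\log n)^{O(1)}$ of these. Take $m_j=\lfloor n/c\rfloor$, so that all $n_j\le n$ and $\log_3(n/c)\le r_j\le r$.

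In (Sep), the product $\prod_{a\in A}(a-w)$ is at most $n^r<2^M$. So one of the $M$ primes does not divide it, and the class of $w$ modulo that prime works. Apply Proposition C.1. ∎

*Proof of Proposition C.1.* Suppose there are fewer than $R$. Append CReLU neurons, ignored by the output, until there are exactly $R$. Split the CReLU steps into consecutive groups of sizes $r_1,\dots,r_{h-1}$. Let $\tau_j$ be the last step of group $j$, so that $\tau_{h-1}=L$.

**Generic multiplicities.** For $0\le p\le m_j$, let $V_{j,p}\subseteq\mathbb R^{m_j}$ be the subspace where the first $p$ coordinates vanish. We choose points $k^{j,p}\in V_{j,p}$ whose other coordinates are positive integers, together with finite sets $E_j$ of embeddings.

Let $E_0$ contain every embedding obtained from a color and a prescribed sequence of modes, with no light neighbors. Given $E_{j-1}$, choose a color, a sequence of modes, and $\eta_1,\dots,\eta_{m_j}\in E_{j-1}$. Run the recursion with these modes and with $k_l$ light neighbors of embedding $\eta_l$, treating $k$ as a real vector. The resulting messages are Pfaffian functions of $k$, and all choices together give finitely many functions. By Lemma A.1, choose $k^{j,p}$ so that any of them vanishing at $k^{j,p}$ vanishes on $V_{j,p}$. Let $E_j$ contain all embeddings obtained at the points $k^{j,p}$.

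We now build diagrams whose edges join consecutive levels. Certain nodes are called *special*. Those of level $0$ have no light neighbors. The light neighbors of a special node of level $j\ge1$ are special nodes of level $j-1$, with multiplicities $k^{j,p}$ for some $p$. By induction its embedding lies in $E_j$, whatever the rest of the diagram is.

**The invariant.** We construct, for $j=1,\dots,h$ in turn, a diagram with these properties.

1. Each level $\ge j$ has one node per color. The nodes of such a level share a heavy list, which includes the whole next level, if any. Each of these nodes is a heavy neighbor of all its neighbors. Nodes above level $j$ have no light neighbors.
2. The light neighbors of each node of level $j$ are special nodes $y_1,\dots,y_{m_j}$, with multiplicities $k^{j,0}$. They are not in its heavy list.
3. For each $l$ there is $C\in\mathcal C_{j-1}$ such that $y_l$ is the unique node of color $(j-1,l)$ with $w_{j-1}\in C$.
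4. If $j>1$, each $y_l$ is masked up to step $\tau_{j-1}$ by a member of the heavy list of level $j$.

For $j=1$, take one node per color and declare level $0$ special. The heavy list of a node consists of the nodes of the adjacent positive levels, in a fixed order. Give level $1$ the light multiplicities $k^{1,0}$.

**From $j$ to $j+1$.** Let $v_{i,p}$ be the candidate with color $(j,i)$, the heavy list of level $j$, and multiplicities $k^{j,p}$ on the $y_l$. Thus $v_{i,0}$ is already in the diagram.

If $p<q$, every neighbor of $v_{i,q}$ is a neighbor of $v_{i,p}$. Moreover, since $k^{j,q}\in V_{j,p}$:

> $(*)$ If $p<q$ and $v_{i,p},v_{i,q}$ have the same modes before step $s$, then $v_{i,p}$ masks $v_{i,q}$ up to step $s$.

Process the CReLU steps $s$ of group $j$ in order. For each $i$, maintain a set $P_i\subseteq\{0,\dots,m_j\}$ such that:

- the $v_{i,p}$ with $p\in P_i$ have the same modes before step $s$;
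- $\min P_i$ is the largest $p$ for which $v_{i,p}$ is in the diagram.

Initially $P_i=\{0,\dots,m_j\}$ works, by property 4 and Lemma 5.3(a,b).

If $s<\tau_j$, split $P_i$ according to the mode at step $s$ and keep a largest part. If the candidate indexed by the new minimum is absent, insert it as a heavy neighbor of all its neighbors. By $(*)$, it is masked up to step $s$ by the node indexed by the old minimum, which is heavy at all those neighbors. By Lemma 5.3(c), nothing changes up to step $s$. We can therefore do this for each $i$ in turn. By Lemma 5.3(a), both conditions hold at the next CReLU step.

When $s=\tau_j$, we have $|P_i|\ge(m_j+1)/3^{r_j-1}>1$. Choose $q_i\in P_i$ with $q_i>\min P_i$, and insert $v_{i,q_i}$ as a special node. Make it heavy at its neighbors of level $j-1$, and give it light multiplicity $k^{j+1,0}_i$ at every node of level $j+1$. Again nothing changes up to step $\tau_j$. Properties 1, 2 and 4 now hold for $j+1$.

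It remains to check property 3. Inserting nodes of level $j$ does not affect $w_{j-1}$ on level $j-1$. There are between $1$ and $r_j$ other nodes $v_{i,p}$ of color $(j,i)$, and all have $p<q_i$. Every test of rank $j$ that is true at $v_{i,q_i}$ is true at $v_{i,p}$. Also, $y_{q_i}$ is a neighbor of $v_{i,p}$ but not of $v_{i,q_i}$. By property 3 for $j$, some test is true at the former and false at the latter. Hence $w_j(v_{i,q_i})<w_j(v_{i,p})$, and (Sep) supplies the required $C$.

**Conclusion.** In passing from $h-1$ to $h$, the last operation inserts a single special node, because $m_h=1$. It changes no embedding, because $\tau_{h-1}=L$. By property 3, it turns some $\theta_i$ from false to true throughout level $h$. So $Q$ changes value at the node of color $(h,i)$, contradicting Lemma 5.2. ∎

## D Proof of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* **The diagram and the query.** We define node sets $Z_0,Y_1,X_1,Z_1,\dots,Y_J,X_J,Z_J$ and negation-free queries $\theta_0,\dots,\theta_J$. Different sets use different colors. Each $Y_b$ and each $X_b$ has a single color, and the color of a node of $Z_b$ determines a *tag* in $[n]$.

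A *switch* in $Z_b$ is a family $(u_l^0,u_l^1)_{l\in[n]}$ of its nodes in which $u_l^0$ and $u_l^1$ have tag $l$, and $\theta_b$ is false at $u_l^0$ and true at $u_l^1$.

Let $Z_0$ have two nodes per tag, all of distinct colors, with heavy list $Y_1$ and no light neighbors. Let $\theta_0$ be a disjunction of colors that selects one node per tag. For $b\ge1$, create the following nodes. Sets in heavy lists appear in a fixed order, and $Y_{J+1}=\emptyset$.

- For each switch $\omega=(u_l^0,u_l^1)_l$ in $Z_{b-1}$ and each $S\subseteq[n]$, the set $Y_b$ has $2^n$ nodes $y$ of *type* $(\omega,S)$. Their heavy list is $u_1^0,\dots,u_n^0,X_b$. The light neighbors of $y$ are all of $Z_{b-1}$ once, and $k_{y,l}$ further copies of $u_l^1$ for each $l\in S$. The $k_{y,l}$ are positive integer parameters.
- For each $y\in Y_b$, the set $X_b$ has a node $x_y$ with heavy list $Z_b$. Its light neighbors are all of $Y_b$ once, and one further copy of $y$.
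- For $l,i\in[n]$ and $x,x'\in X_b$, the set $Z_b$ has a node $z_{l,i,x,x'}$ with color $(b,l,i)$, tag $l$ and heavy list $x,Y_{b+1}$. Its light neighbors are all of $X_b$ once, and one further copy of $x'$.

Let $c=|Y_b|/2=|X_b|/2$. Let $\mathsf{Tag}_l$ be the disjunction of the colors of $Z_{b-1}$ with tag $l$, and let $c_l$ count the nodes satisfying $\mathsf{Tag}_l\wedge\theta_{b-1}$. Define
$$
\phi_l=\Diamond^{\ge c_l+1}(\mathsf{Tag}_l\wedge\theta_{b-1}),\qquad
\psi_l=\Diamond^{\ge c+1}(\mathsf{Col}_{Y_b}\wedge\phi_l),
$$
$$
\chi_l=\Diamond^{\ge c+1}(\mathsf{Col}_{X_b}\wedge\psi_l),\qquad
\theta_b=\bigvee_{l,i}(\mathsf{Col}_{(b,l,i)}\wedge\chi_i).
$$
If $y$ has type $(\omega,S)$, then $\phi_l$ holds at $y$ exactly when $l\in S$, and so does $\psi_l$ at $x_y$. Consequently $\theta_b$ holds at $z_{l,i,x,x'}$ exactly when $\psi_i$ holds at $x$ or at $x'$. These truth values do not depend on the parameters, so neither do the switches or the queries. Put $Q=\theta_J$. It has rank $3J$ and width $n$.

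**Generic parameters.** Let $r=\lceil n/\log9\rceil$, so that $9^{r-1}<2^n$. Suppose a hybrid $\tanh$ GNN with fewer than $Jr$ CReLUs expresses $Q$ uniformly. Append ignored CReLUs until there are exactly $Jr$. Let $\tau_b$ be the step of the $(br)$-th one, with $\tau_0=0$. Then $\tau_J=L$.

If we prescribe a mode for every node and step, all messages become Pfaffian functions of the parameters. There are finitely many prescriptions. By Lemma A.1, fix the parameters at a point where only the identically zero functions among these vanish.

> *Claim.* For each $b\ge1$, there is a switch in $Z_b$ with $\bar\xi^{\tau_b}(u_l^0)=\bar\xi^{\tau_b}(u_l^1)$ for all $l$.

For $b=J$ this contradicts Lemma 5.2. We prove the claim by induction. Let $\omega$ be the switch obtained for $b-1$, or the only switch in $Z_0$ if $b=1$.

**Finding equal modes.** Consider the nodes $y\in Y_b$ whose type has first entry $\omega$. By Lemma 5.3(b), their embeddings and modes agree up to step $\tau_{b-1}$. The same is true of the corresponding $x_y$, which have a common color and heavy list and receive equal sums of light messages up to that step. By Lemma 5.3(a), each of these two families shows at most $3^{r-1}$ sequences of modes before step $\tau_b$.

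For each $S$, choose distinct nodes $y_S,y'_S$ of type $(\omega,S)$ with the same sequence. This is possible because $2^n>3^{r-1}$. Since $2^n>9^{r-1}$, there are $S\ne T$ such that

- $y_S,y'_S,y_T,y'_T$ have the same modes before step $\tau_b$, and
- $x=x_{y_S}$ and $x'=x_{y_T}$ have the same modes before step $\tau_b$.

Exchanging $S$ and $T$ if necessary, fix $i\in T\setminus S$.

**The node $x$ masks $x'$ up to step $\tau_b$.** Freeze all modes at their actual values. Let the parameter vectors $a_1,a_2,a_1',a_2'$ of $y_S,y_T,y'_S,y'_T$ vary over the reals, and freeze the other parameters. We regard these four vectors as elements of $\mathbb R^n$ supported on $S$ or $T$.

With modes frozen, a node is influenced only by its light neighbors. The embeddings on $Z_{b-1}$ and on the rest of $Y_b$ are therefore constant. At each of the four chosen nodes, $\bar\xi^{\tau_b-1}$ is the same tanh map $F$ of its parameter vector. Put $F_0=F-F(0)$. For one constant vector $\zeta$, the sums of these embeddings over the light neighbors of $x$ and of $x'$ are respectively
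$$
\zeta+\big(2F_0(a_1)+F_0(a_2)\big)+\big(F_0(a_1')+F_0(a_2')\big),
$$
$$
\zeta+\big(F_0(a_1)+2F_0(a_2)\big)+\big(F_0(a_1')+F_0(a_2')\big).
$$
Let $W$ be the span of $F_0(\mathbb R^S)\cup F_0(\mathbb R^T)$. Each parenthesized map vanishes at $0$, and its image spans $W$.

For $e\le\tau_b$, the messages $\mu_e(x)$ and $\mu_e(x')$ are obtained by applying the same tanh map $G$ to these two sums. Suppose $\mu_e(x)=0$ at the actual parameters. By their choice, $G$ vanishes identically on the first sum. Lemma A.3 shows that $G$ vanishes on $\zeta+W$, which contains the second sum. Hence $\mu_e(x')=0$.

**The next switch.** Put $u_l^0=z_{l,i,x,x}$ and $u_l^1=z_{l,i,x,x'}$. This is a switch because $i\in T\setminus S$. The two nodes have the same color and heavy list. Their light multiplicities differ only at $x$ and $x'$, both masked up to step $\tau_b$ by the heavy neighbor $x$. Lemma 5.3(b) proves the claim. ∎

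*Proof of Corollary 3.4.* By Theorems 3.1 and 3.3, the first maximum lies between $\lfloor h/3\rfloor\lceil n/\log9\rceil$ and $(h-1)n$. The second statement follows from Theorems 3.1 and 3.2. ∎
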